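# STOCHASTIC CONVEX PROGRAMMING: SUMMABLE MULTIPLIERS AND THE LIMITS OF PROGRESSIVE HEDGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Rockafellar and Wets, a strictly feasible two-stage convex program with relatively complete recourse has summable multipliers. The convergence theory of progressive hedging requires square summable ones. It is shown that this gap cannot be closed from either side, even for linear programs with bounded coefficients, compact decision sets and two first-stage variables. Every summable function $\ell\ge1$ occurs as the nonzero component of a unique multiplier. Whenever $\ell$ is not square summable, the program can be chosen so that the iterates oscillate forever along a segment of solutions. In a second example the primal and dual solutions are unique, yet the computed prices have a cluster point with nonzero singular part. Both failures occur for every constant penalty and every bounded initial price.

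On the other hand, for every feasible program with compact decision sets, the computed values converge and all first-stage cluster points are optimal, whether or not multipliers exist. With relatively complete recourse, bounded costs and zero initial price, the computed lower bounds converge at the rate $k^{-1/2}$, uniformly in the distribution. This exponent is best possible.

## 1. Introduction

We work in the two-stage model of Rockafellar and Wets [1]. Write $E$ for expectation on a probability space $(S,\Sigma,\sigma)$. Problem P is to minimize

$$f_{10}(x)+Ef_{20}(s,x,z(s)) \tag{1.1}$$

over $x\in R^{n_1}$ and $z\in\mathscr L^\infty_{n_2}$, subject to

$$x\in C_1,\qquad f_{1i}(x)\le0\quad(i=1,\dots,m_1), \tag{1.2}$$

$$z(s)\in C_2,\qquad f_{2i}(s,x,z(s))\le0\quad(i=1,\dots,m_2)\quad\text{a.s.} \tag{1.3}$$

All functions are finite and convex in the decision variables. For fixed decisions, $f_{20}$ is summable in $s$, and the other $f_{2i}$ are bounded and measurable. *Throughout the paper, $C_1$ and $C_2$ are compact convex sets and P is feasible.* Its value is denoted by $P^*$.

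The dual problem D is to maximize, over nonnegative $y_1\in R^{m_1}$ and $y_2\in\mathscr L^1_{m_2}$, the infimum of

$$L=f_{10}+\sum_i y_{1i}f_{1i}+E\Big[f_{20}+\sum_i y_{2i}f_{2i}\Big]$$

subject to $x\in C_1$ and $z(s)\in C_2$ a.s. Let $K_1$ be the set defined by (1.2), and let $K_2$ be the set of $x$ for which (1.3) can be met. The program has *relatively complete recourse* if $K_1\subset K_2$. It is *strictly feasible* if all its inequalities can be met with a common positive margin. By [1, Thm. 1], these two properties imply $\inf\mathrm P=\max\mathrm D$.

We ask how far this conclusion can be strengthened. Must the multipliers be better than summable? If not, is summability enough for the standard method of computing a solution and its prices?

To describe that method, let $K(s)$ be the set of $x\in K_1$ that admit a feasible recourse in scenario $s$. Let $F(s,x)$ be the least total cost in that scenario for $x\in K(s)$, and $+\infty$ otherwise. Then $F$ is a normal convex integrand, bounded on its domain by a summable function, and $P^*=\min_xEF(s,x)$; see [2]. A *price* is a function $w\in\mathscr L^1_{n_1}$ with $Ew=0$. Each price gives a lower bound and a gap,

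$$h(w)=E\min_x\{F(s,x)+w(s)\cdot x\},\qquad G(w)=P^*-h(w)\ge0. \tag{1.4}$$

The price is *optimal* if $G(w)=0$.

We take the *progressive hedging* method [3] in its customary two-stage form, with the quadratic term on the first-stage variables only:

$$\begin{aligned}u_k(s)&=\operatorname*{argmin}_x\Big\{F(s,x)+w_{k-1}(s)\cdot x+\frac r2|x-x_{k-1}|^2\Big\},\\ x_k&=Eu_k,\qquad w_k=w_{k-1}+r(u_k-x_k).\end{aligned} \tag{1.5}$$

A *run* is determined by a constant $r>0$, a point $x_0\in K_1$ and a bounded price $w_0$. Every $w_k$ is then bounded. The method is a case of Spingarn's method of partial inverses [4], and thus of Douglas–Rachford splitting [5], [6]. By [4], if an optimal price exists in $\mathscr L^2$, then $x_k$ converges to an optimal decision and $w_k$ converges weakly in $\mathscr L^2$ to an optimal price.

Call P *tame* if it is strictly feasible, has relatively complete recourse, has boxes for $C_1$ and $C_2$, and has affine functions whose coefficients are bounded in $s$. The recourse matrix may be random. The main results are the following.

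**THEOREM 1.** *Let $\ell\ge1$ be any summable function on any probability space. There is a tame program with $n_1=2$, $n_2=1$, $m_1=0$ and $m_2=2$ such that the only solution of* D *is $y_2=(\ell,0)$, and the optimal first-stage decisions form a nondegenerate segment. Moreover:*

(a) *if $E\ell^2<\infty$, then $x_k$ converges in every run;*

(b) *if $E\ell^2=\infty$, then in every run each point of the segment is a cluster point of $x_k$.*

Thus no integrability beyond $\mathscr L^1$ can be added to the theorem of [1], and no condition on the distribution of the multiplier that admits an infinite variance in this family can ensure convergence. Uniqueness of the solution restores the convergence of the decisions, but not that of the prices.

**THEOREM 2.** *There is a tame program of the same dimensions for which* P *and* D *have unique solutions and an optimal price exists, with the following property. In every run the prices $w_k$ are bounded in $\mathscr L^1$ but are not uniformly integrable. They therefore fail to converge weakly in $\mathscr L^1$, and have a weak-star cluster point in the dual of $\mathscr L^\infty$ whose singular part is nonzero.*

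So the singular functionals that relatively complete recourse removes from the duality theory can reappear in the computation. Section 2 shows that the values converge nevertheless. Theorems 1 and 2 are proved in §§ 3 and 4. Section 5 determines when the convergence of the lower bounds is uniform in the distribution, and finds the exponent of the rate.

The existence theorem of [1] has been extended to general multistage models by Pennanen and Perkkiö [7], and to Banach spaces by Geiersbach and Wollner [8]. These extensions also produce summable multipliers. The use of $h(w_k)$ as a computable lower bound is developed in [9].

For Douglas–Rachford splitting, Davis and Yin [10] obtain last-iterate rates of order $k^{-1/2}$. They assume a primal-dual solution in the Hilbert space, and their constants depend on its distance from the starting point. Without such a solution, the governing sequence is unbounded in the Hilbert norm [6]. Bauschke and Moursi [11] prove convergence for inconsistent problems, assuming that a shifted problem has a primal-dual solution.

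The closest work known to us is that of Ryu, Liu and Yin [12]. Assuming only that there is no duality gap, they show that the running mean of the computed values tends to the optimal value, and that the lower limit of the values equals it. Those results leave the convergence of the values themselves, and of the decisions, undecided. In the present model, Theorem 3 settles the first question affirmatively and Theorem 1 settles the second negatively.

## 2. Convergence of values without multipliers

Let $\delta$ be the diameter of $K_1$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathscr L^2$. Put

$$d_k=x_k-x_{k-1},\qquad e_k^2=|d_k|^2+\|u_k-x_k\|^2=\|u_k-x_{k-1}\|^2.$$

**THEOREM 3.** *In any run, let $R=(\delta^2+G(w_0)/r)^{1/2}$. For every $k\ge1$ and every price $w\in\mathscr L^2$,*

$$e_k\le\frac{15R}{\sqrt k}, \tag{2.1}$$

$$G(w_k)\le2G(w)+\frac{\|w-w_0\|^2}{rk}+\frac{110\,r\delta R}{\sqrt k}. \tag{2.2}$$

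*Moreover $h(w_k)\to P^*$, $EF(s,u_k(s))\to P^*$, and every cluster point of $x_k$ is optimal.*

Neither strict feasibility nor relatively complete recourse is assumed here.

*Proof.* Set $q_k=w_k+rd_k$. From (1.5),

$$-q_k(s)\in\partial F(s,u_k(s)),\qquad Eq_k=rd_k,\qquad q_{k+1}-q_k=r(u_{k+1}-x_k-d_k). \tag{2.3}$$

Dividing $F$ and all prices by $r$, we may take $r=1$ for the rest of the proof. The functional $I(v)=EF(s,v(s))$ is proper, convex and lower semicontinuous on $\mathscr L^2$.

Monotonicity gives $\langle q_{k+1}-q_k,u_{k+1}-u_k\rangle\le0$. Since prices are orthogonal to constants, this yields the standard inequality

$$e_{k+1}^2+|d_{k+1}-d_k|^2\le e_k^2\le\delta^2. \tag{2.4}$$

Let $\lambda_k=I(u_k)+\langle w_k,u_k\rangle$. By (2.3),

$$I(v)+\langle w_k,v\rangle\ge\lambda_k-d_k\cdot(Ev-x_k)\qquad(v\in\operatorname{dom}I). \tag{2.5}$$

Hence, if $x^*$ is optimal,

$$h(w_k)\le\lambda_k\le h(w_k)+\delta e_k,\qquad \lambda_k\le P^*+\tfrac12|x_{k-1}-x^*|^2-\tfrac12|x_k-x^*|^2. \tag{2.6}$$

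For any price $w\in\mathscr L^2$ we also have

$$\begin{aligned}I(u_t)+\langle w,u_t\rangle&=\lambda_t-\langle w_t-w,w_t-w_{t-1}\rangle\\&\le\lambda_t+\tfrac12\|w_{t-1}-w\|^2-\tfrac12\|w_t-w\|^2.\end{aligned} \tag{2.7}$$

The left side is at least $h(w)$, so

$$\sum_{t=1}^k\lambda_t\ge kh(w)+\tfrac12\|w_k-w\|^2-\tfrac12\|w_0-w\|^2. \tag{2.8}$$

Fix $k$, put $m=\lceil k/2\rceil$, and let $A_n$ be the mean of $\lambda_{k-n+1},\dots,\lambda_k$. By (2.6), the first $k-m$ terms in (2.8) total at most $(k-m)P^*+\delta^2/2$. Therefore

$$P^*-A_m\le2G(w)+\frac{\|w-w_0\|^2+\delta^2}{k}. \tag{2.9}$$

To pass from $A_m$ to $A_1=\lambda_k$, we adapt the comparison of successive tail averages used by Shamir and Zhang [13] for subgradient methods. For $n\le m$, set

$$\xi_n=\frac1n\sum_{t=k-n+1}^k(x_t-x_{k-n}),\qquad\text{so that}\quad|\xi_n|\le\min\{\delta,ne_m\}.$$

Let $n<m$ and $i=k-n$. Apply (2.5) at index $i$ with $v=u_t$, apply (2.7) with $w=w_i$, and average over $t=i+1,\dots,k$. The result is $\lambda_i\le A_n+d_i\cdot\xi_n$. Since $d_i=\xi_{n+1}-\frac n{n+1}\xi_n$, it follows that

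$$A_{n+1}-A_n=\frac{\lambda_i-A_n}{n+1}\le\frac{|\xi_{n+1}|^2-|\xi_n|^2}{2(n+1)}+\frac{|\xi_n|^2}{(n+1)^2}.$$

Summation by parts gives

$$A_m-\lambda_k\le\frac{|\xi_m|^2}{2m}+\frac32\sum_{n<m}\frac{|\xi_n|^2}{n(n+1)}\le\frac72\delta e_m.$$

For the last inequality, if $e_m>0$, split the sum at $n=\lfloor\delta/e_m\rfloor$; each part is at most $\delta e_m$. Together with (2.6) and (2.9), this proves

$$G(w_k)\le2G(w)+\frac{\|w-w_0\|^2+\delta^2}{k}+5\delta e_{\lceil k/2\rceil}. \tag{2.10}$$

We next estimate $e_k$. Taking $w=w_0$ in (2.10) and using (2.6), we get

$$\lambda_{2k}-\lambda_k\le2G(w_0)+7\delta^2\le7R^2.$$

Inequality (2.5) at index $t$, with $v=u_{t+1}$, can be written

$$e_{t+1}^2\le\lambda_{t+1}-\lambda_t+(x_{t+1}-x_t)\cdot(d_t+d_{t+1}).$$

Sum over $t=k,\dots,2k-1$. By summation by parts, the Cauchy–Schwarz inequality and (2.4), the last terms contribute at most

$$2\delta e_k+2\delta\sum_{t=k}^{2k-1}|d_{t+1}-d_t|\le4\delta\sqrt k\,e_k.$$

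Thus $2k\,e_{2k}^2\le14R^2+8R\sqrt k\,e_k$. Starting from $e_1\le R$, induction gives $\sqrt k\,e_k\le10R$ when $k$ is a power of 2. As $e_k$ is nonincreasing, (2.1) follows. Inserting it in (2.10) gives (2.2).

Finally, $\varphi(v)=\inf_xI(x+v)$ is proper and convex on $\mathscr L^2$. It is lower semicontinuous because $\operatorname{dom}I$ is bounded and $x$ is finite dimensional. The identity $\varphi(0)=\varphi^{**}(0)$ says that the infimum of $G$ over prices in $\mathscr L^2$ is zero. Hence (2.2) gives $h(w_k)\to P^*$, and (2.6) gives $\lambda_k\to P^*$. From (2.6) and (2.8),

$$\|w_k-w\|^2\le\|w_0-w\|^2+\delta^2+2kG(w),$$

so $\|w_k\|=o(\sqrt k)$. Consequently $|I(u_k)-\lambda_k|\le\|w_k\|e_k\to0$. If a subsequence of $x_k$ tends to $\bar x$, the corresponding $u_k$ tend to $\bar x$ in $\mathscr L^2$. Lower semicontinuity then gives $I(\bar x)\le P^*$. ∎

## 3. Oscillation of the first-stage decisions

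The two examples have a common part. Write $x=(a,b)$ and take

$$C_1=[0,4]\times[\underline b,1],\qquad C_2=[-1,3],$$

where $\underline b$ is $-1$ or $0$. On a measurable set $S_0\subset S$, let $\ell\ge1$ be summable and let $\tau$ be measurable with values $\pm1$. The objective is

$$\gamma a-Ez(s),\qquad\gamma=1+E[\ell;S_0], \tag{3.1}$$

where $E[\,\cdot\,;A]$ denotes the integral over $A$. For $s\in S_0$ the constraints are

$$z/\ell(s)-a\le0,\qquad z-2-\tau(s)b\le0. \tag{3.2}$$

Thus $F(s,a,b)=\gamma a-\min\{\ell a,2+\tau b\}$ on $S_0\times C_1$.

The mechanism is that a scenario needs about $\ell^2$ iterations to build up its price. During that time it pushes $b$ in the direction $\tau$.

Fix a run and write

$$x_k=(a_k,b_k),\quad x_k+d_k=(\hat a_k,\hat b_k),\quad u_k=(\alpha_k,\beta_k),\quad q_k=(\pi_k-\gamma,\phi_k).$$

Then (2.3) gives

$$\pi_{k+1}=\pi_k+r(\alpha_{k+1}-\hat a_k),\qquad\phi_{k+1}=\phi_k+r(\beta_{k+1}-\hat b_k), \tag{3.3}$$

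$$E\pi_k=\gamma+r(a_k-a_{k-1}),\qquad E\phi_k=r(b_k-b_{k-1}). \tag{3.4}$$

For each fixed $k$, the functions $\pi_k$ and $\phi_k$ are bounded. By Theorem 3, $d_k\to0$.

On $S_0$, the subgradient condition in (2.3) reads

$$\pi_k=\theta_k\ell+\mu_k,\qquad\phi_k=(1-\theta_k)\tau+\nu_k. \tag{3.5}$$

Here $\theta_k\in[0,1]$ is the weight of the piece $\ell a$, so that

$$\theta_k>0\Rightarrow\alpha_k\le3/\ell,\qquad\theta_k<1\Rightarrow\alpha_k\ge1/\ell. \tag{3.6}$$

The vector $(\mu_k,\nu_k)$ is an inward normal to $C_1$:

$$\begin{aligned}\mu_k>0&\Rightarrow\alpha_k=0,&\quad\mu_k<0&\Rightarrow\alpha_k=4,\\ \nu_k>0&\Rightarrow\beta_k=\underline b,&\quad\nu_k<0&\Rightarrow\beta_k=1.\end{aligned} \tag{3.7}$$

These relations force $\theta_k=\min\{1,\pi_k^+/\ell\}$, so all the functions in (3.5) are measurable. Below, $c$ and $C$ are positive constants depending only on the program and the run. Null sets are ignored.

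**LEMMA 1.** *Let $\bar\ell\ge0$ be a measurable function on a measurable set $S'$. Suppose that for all large $k$ the set $\{s\in S':\pi_k>\bar\ell\}$ has positive measure, and that $\alpha_k=0$ on it. Then $\sum a_k<\infty$.*

*Proof.* Let $M_k$ be the essential supremum of $\pi_k-\bar\ell$ on $S'$, which is finite. For large $k$, the hypothesis and (3.3) give $0<M_{k+1}\le M_k-r\hat a_k$. So the partial sums of $\hat a_k=a_k+(a_k-a_{k-1})$ are bounded above. Since $0\le a_k\le4$, the conclusion follows. ∎

**LEMMA 2.** *Suppose $\sum a_k<\infty$. The following statements hold on $S_0$.*

(a) *If $\ell\ge C\sqrt k$, then $\pi_k\le\ell/2$, and hence $\theta_k\le1/2$.*

(b) *There are at most $C\ell^2$ indices $k$ with $\theta_k<1$.*

(c) *If $\liminf b_k>\underline b$, then $\sum_k\nu_k^+\le C$. If $\limsup b_k<1$, then $\sum_k\nu_k^-\le C$.*

*Proof.* The number $B=r\sum|\hat a_k|$ is finite. By (3.3) and (3.6),

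$$\pi_{k+1}^+\le\pi_k^++3r/\ell+r|\hat a_k|.$$

Thus $\pi_k\le C+3rk/\ell$, which proves (a) after enlarging $C$.

If $\theta_{k+1}<1$, then

$$(\ell-\pi_{k+1})^+\le(\ell-\pi_k)^+-r/\ell+r|\hat a_k|.$$

Otherwise the left side is zero. So the first case occurs at most $(\ell+|\pi_1|+B)\ell/r$ times, proving (b).

For (c), note that $\pi_{k+1}\ge\pi_k-r|\hat a_k|$. The decreases of $\theta_k$ therefore total at most $B$, and

$$\sum_k|\theta_{k+1}-\theta_k|\le1+2B.$$

If $\liminf b_k>\underline b$, there are $\varepsilon>0$ and $k_0$ with $\hat b_k\ge\underline b+\varepsilon$ for $k\ge k_0$. For such $k$, whenever $\nu_{k+1}>0$, relations (3.3), (3.5) and (3.7) give

$$\nu_{k+1}^+\le\nu_k^++|\theta_{k+1}-\theta_k|-r\varepsilon.$$

Summation bounds both the size of $\nu_k^+$ and the number of its nonzero terms, uniformly in $s$. The second assertion is symmetric. ∎

*Proof of Theorem 1.* Take $S_0=S$ and $\underline b=-1$. The recourse $z=-1$ is feasible for every $x\in C_1$, and it has margin 1 when $x=(1,0)$. So the program is tame for any choice of $\tau$.

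We have $EF(s,a,b)\ge a$, with equality when $a=0$. Thus $P^*=0$, and the optimal decisions form the segment $\{0\}\times[-1,1]$.

For $y_2=(\ell,0)$ the Lagrangian equals $a$, so this multiplier solves D. Any solution of D forms a saddle point with $x=0$, $z=0$. There the second constraint in (3.2) is slack, so $y_{22}=0$. Since $0$ is interior to $C_2$, the coefficient of $z$ in $L$ must vanish, so $y_{21}=\ell$.

The price $(\ell-E\ell,0)$ is optimal. Assertion (a) now follows from [4].

Suppose $E\ell^2=\infty$. We choose $\tau$ without reference to any run. Put $l_0=0$. Given $l_{n-1}$, choose an integer $k_n$ and then a number $l_n>l_{n-1}+1$ such that

$$E\min\{k_n,\ell^2\}\ge n(l_{n-1}^2+1),\qquad k_n\,\sigma\{\ell>l_n\}\le1. \tag{3.8}$$

Set $\tau=(-1)^n$ on the band $\{l_{n-1}<\ell\le l_n\}$.

Consider any run. By (3.4), $E(\pi_k-\ell)\to1$. Also $\pi_k>\ell$ implies $\mu_k>0$, and hence $\alpha_k=0$. Lemma 1 therefore gives $\sum a_k<\infty$.

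Let $T_k=\sum_{t\le k}(1-\theta_t)$. Parts (a) and (b) of Lemma 2 show that

$$c\min\{k,\ell^2\}-1\le T_k\le\min\{k,C\ell^2\}.$$

By (3.8), the integral of $T_{k_n}$ outside the $n$th band is at most $Cl_{n-1}^2+1$. Hence

$$(-1)^nE[\tau T_{k_n}]\ge cn(l_{n-1}^2+1)-1-2(Cl_{n-1}^2+1)\longrightarrow\infty. \tag{3.9}$$

On the other hand, (3.4) and (3.5) give

$$r(b_k-b_0)=E[\tau T_k]+\sum_{t\le k}E\nu_t.$$

If $\liminf b_k>-1$, Lemma 2(c) makes $E[\tau T_k]$ bounded below, contrary to (3.9) for odd $n$. Likewise, $\limsup b_k<1$ contradicts (3.9) for even $n$. So $b_k$ has lower limit $-1$ and upper limit $1$. Since $a_k\to0$ and $b_k-b_{k-1}\to0$, every point of the segment is a cluster point. ∎

*Remark.* Two first-stage variables are needed for this behavior when costs are bounded and recourse is relatively complete. Indeed, let $n_1=1$. If the optimal decision is unique, Theorem 3 gives convergence. Otherwise some optimal decision is interior to $K_1$. The subgradients of $F(s,\cdot)$ there are uniformly bounded, so a bounded optimal price exists and [4] applies.

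## 4. Singular limits of the prices

We now add rare scenarios that make the solution unique. The solution of D assigns multiplier zero to their first constraint. Nevertheless, the computed prices concentrate on them.

Take $\underline b=0$ and $S=S_0\cup\{\omega_2,\omega_3,\dots\}$, where $\omega_j$ is an atom of probability $2^{-j}$. On $S_0$, which has probability $1/2$, use (3.2) with

$$\tau=1,\qquad\sigma\{s\in S_0:\ell\ge t\}=\tfrac12t^{-5/4}\quad(t\ge1). \tag{4.1}$$

At $\omega_j$, put $\eta_j=2^{-21j}$ and impose

$$2^{-j}\big(z+\eta_j(b-2^{-j})\big)-a\le0,\qquad z\le0. \tag{4.2}$$

The objective is still (3.1). Thus, on $C_1$,

$$F(\omega_j,a,b)=\gamma a+\max\{\eta_j(b-2^{-j})-2^ja,\,0\}.$$

*Proof of Theorem 2.* The recourse $z=-1$ again shows that the program is tame. We have $EF(s,a,b)\ge a$, while

$$EF(s,0,b)=\sum_j2^{-j}\eta_j(b-2^{-j})^+$$

vanishes only at $b=0$. So $x=0$, $z=0$ is the only solution of P. The saddle point argument of § 3 shows that the only solution of D is $y_2=(\ell,0)$ on $S_0$ and $y_2=(0,1)$ on the atoms. The price $(\ell1_{S_0}-E[\ell;S_0],0)$ is optimal.

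Fix a run. Theorem 3 gives $x_k\to0$, $\hat b_k\to0$ and $h(w_k)\to0$. In (1.4), test with the point at distance $1/2$ from the center of $C_1$ in the direction $-w_k(s)$. This gives $h(w_k)\le C-\frac12E|w_k|$, so the prices are bounded in $\mathscr L^1$.

Suppose, for a contradiction, that they are uniformly integrable. Then so are the $\pi_k$. Use a superscript $j$ for values at $\omega_j$. The subgradient condition there is

$$\pi_k^j=2^j\theta_k^j+\mu_k^j,\qquad\phi_k^j=-\eta_j\theta_k^j+\nu_k^j,$$

where (3.7) holds and $\theta_k^j\in[0,1]$ is the weight of the first piece of the maximum. In particular, $\theta_k^j>0$ forces $\beta_k^j\ge2^{-j}$ and $\alpha_k^j<4$. It follows that

$$\theta_k^j>0\ \Rightarrow\ \phi_k^j<0\ \Rightarrow\ \beta_k^j\ge2^{-j}, \tag{4.3}$$

$$\phi_k^j>0\Rightarrow\beta_k^j=0,\qquad\phi_k^j<-\eta_j\Rightarrow\beta_k^j=1, \tag{4.4}$$

$$\pi_k^j<2^j\ \Rightarrow\ 2^j\alpha_k^j\ge\eta_j(\beta_k^j-2^{-j})^+. \tag{4.5}$$

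We first show that $\sum a_k<\infty$. Fix $j$. For large $k$, (3.3) and (4.3) show that $\phi_{k+1}^j<0$ implies $\phi_{k+1}^j\ge\phi_k^j+r2^{-j-1}$. Thus eventually $\phi_k^j\ge0$, whence $\theta_k^j=0$ and $\pi_k^j=\mu_k^j$.

By uniform integrability, there is $J$ such that $\sum_{j\ge J}2^{-j}|\pi_k^j|\le1/2$ for all $k$. Let $S'=S_0\cup\{\omega_j:j<J\}$ and $\bar\ell=\ell1_{S_0}$. By (3.4),

$$\liminf_k E[\pi_k-\bar\ell;S']\ge1/2.$$

For large $k$, the inequality $\pi_k>\bar\ell$ on $S'$ implies $\mu_k>0$, and hence $\alpha_k=0$. Lemma 1 gives $\sum a_k<\infty$, so Lemma 2 is available.

Uniform integrability also shows that, when $j$ is large, $\pi_k^j<2^j$ for every $k$. Summing (3.3) then gives $\sum_k\alpha_k^j\le C2^j$. By (4.5),

$$\sum_k(\beta_k^j-2^{-j})^+\le C2^{23j}. \tag{4.6}$$

Next, once $\hat b_k\le1/2$, relations (3.3) and (4.4) show that $\phi_{k+1}^i<-\eta_i$ implies $\phi_{k+1}^i\ge\phi_k^i+r/2$. Each $\phi_k$ is bounded, so there is a single index $k_1$ such that

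$$\phi_k^i\ge-\eta_i\qquad\text{for all }i\text{ and all }k\ge k_1. \tag{4.7}$$

We now use the $j$th atom to control the earlier ones. Let $j$ be large, $i<j$ and $k\ge k_1$, and put $\psi_k=(\phi_k^j-\phi_k^i)^+$. By (3.3), the increment of $\phi_k^j-\phi_k^i$ is $r(\beta_{k+1}^j-\beta_{k+1}^i)$. There are two cases.

If $\phi_{k+1}^i\ge0$, then $\psi_{k+1}\le\psi_k$. Indeed, either $\phi_{k+1}^j\le0$, so that $\psi_{k+1}=0$, or else $\beta_{k+1}^j=0$ by (4.4).

If $\phi_{k+1}^i<0$, then $\beta_{k+1}^i\ge2\cdot2^{-j}$ by (4.3), and $\phi_{k+1}^j-\phi_{k+1}^i>-\eta_j$ by (4.7). Therefore

$$\psi_{k+1}\le\psi_k+r(\beta_{k+1}^j-2^{-j})^+-r2^{-j}+\eta_j.$$

For large $j$ we have $\eta_j\le r2^{-j-1}$. Summing and using (4.6), we find that the second case occurs at most $C2^{24j}$ times.

Let $N=2^{32j}$. Call $k\in(N,2N]$ *exceptional* if $\phi_k^i<0$ for some $i<j$. There are at most $Cj2^{24j}$ exceptional indices. At each of them, (2.1) gives

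$$r(b_k-b_{k-1})\ge-C2^{-16j}.$$

At every other $k\in(N,2N]$, relations (3.4), (3.5), (4.1), (4.7) and Lemma 2(a) give

$$\begin{aligned}r(b_k-b_{k-1})&\ge\tfrac12\sigma\{s\in S_0:\ell\ge C\sqrt{2N}\}-\eta_j-E[\nu_k^-;S_0]\\&\ge c2^{-20j}-2^{-21j}-E[\nu_k^-;S_0].\end{aligned}$$

The last terms have a bounded sum, by Lemma 2(c). Adding over $(N,2N]$, we obtain for all large $j$

$$r\ge r(b_{2N}-b_N)\ge c2^{12j}-Cj2^{8j}-C,$$

which is impossible. So the prices are not uniformly integrable.

By the Dunford–Pettis theorem, they are not relatively weakly compact in $\mathscr L^1$. Their weak-star closure in $(\mathscr L^\infty)^*$ is compact, so it must contain a point outside $\mathscr L^1$. That point is a cluster point with nonzero singular part. ∎

## 5. Relatively complete recourse and the rate of convergence

Theorem 3 gives convergence of the lower bounds without any condition on recourse. The role of relatively complete recourse is to make that convergence uniform.

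The sets $K(s)$ are closed. By considering a countable dense subset of $K_1$, one sees that relatively complete recourse implies $K(s)=K_1$ a.s. Conversely, if $K(s)$ is a.s. equal to a fixed set $K$, then replacing $C_1$ by $K$ gives relatively complete recourse and leaves $F$ unchanged.

**THEOREM 4.** *Consider runs with $w_0=0$.*

(a) *Suppose $K(s)=K$ a.s., where $K$ contains a ball of radius $\rho>0$ in its affine hull. Suppose also that $F(s,\cdot)$ varies by at most $V$ on $K$. Then*

$$G(w_k)\le\frac1{\sqrt k}\left(\frac{2\delta V}{\rho}+\frac{V^2}{r\rho^2}+110\,r\delta\sqrt{\delta^2+V/r}\right). \tag{5.1}$$

(b) *There is a tame program for which every such run has $G(w_k)\ge c/(\sqrt k\log^2k)$ for all $k\ge2$, with $c>0$ depending on the run. Thus the exponent in* (5.1) *cannot be improved.*

(c) *Suppose the constraints are strictly feasible and $K(s)$ is not a.s. equal to a fixed set. Then there is a linear first-stage objective, with zero recourse cost, having the following property. For every $r$ and $k$, some probability measure equivalent to $\sigma$ gives $G(w_k)\ge1$.*

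The change of measure in (c) alters neither the feasible set nor the optimal value.

*Proof.* (a) Work in the affine hull of $K$, and let $x^\circ$ be the center of the ball. For $0<\varepsilon\le1$, let $\bar x$ minimize $EF(s,\cdot)$ on

$$K^\varepsilon=\varepsilon x^\circ+(1-\varepsilon)K.$$

At an interior point of the domain, the subdifferential of an expected convex function consists of the expectations of summable subgradient selections [14, Thm. 7.47]. Hence there is a selection $\zeta(s)\in\partial F(s,\bar x)$ with $E\zeta\cdot(x-\bar x)\ge0$ for all $x\in K^\varepsilon$.

The balls of radius $\varepsilon\rho$ about $\bar x$ and of radius $\rho$ about $x^\circ$ lie in $K$. The subgradient inequality therefore gives

$$\varepsilon\rho|\zeta|\le V,\qquad\rho|\zeta|+\zeta\cdot(x^\circ-\bar x)\le V.$$

Taking expectations in the second inequality yields $E|\zeta|\le V/\rho$. So the price $w=E\zeta-\zeta$ satisfies

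$$\|w\|^2\le E|\zeta|^2\le V^2/(\varepsilon\rho^2).$$

Every $x\in K$ is within $\varepsilon\delta$ of $K^\varepsilon$, and hence

$$F(s,x)+w\cdot(x-\bar x)\ge F(s,\bar x)+E\zeta\cdot(x-\bar x)\ge F(s,\bar x)-\varepsilon\delta V/\rho.$$

Thus $G(w)\le\varepsilon\delta V/\rho$. Also $G(0)\le V$. Apply (2.2) with $\varepsilon=k^{-1/2}$.

(b) Use the program of Theorem 1 with

$$\sigma\{\ell\ge t\}=t^{-1}(1+\log t)^{-2}\qquad(t\ge1).$$

This $\ell$ is summable. In (1.4), test with $x=(2/\ell,0)$ on $\{\ell\ge C\sqrt k\}$ and with $x=0$ elsewhere. If $C$ is large enough, Lemma 2(a) shows that on the first set

$$F(s,x)+w_k\cdot x=-2+\frac2\ell\big(\pi_k-r(a_k-a_{k-1})\big)\le-\frac12.$$

Elsewhere the value is zero. Hence $G(w_k)\ge\frac12\sigma\{\ell\ge C\sqrt k\}$, which is the required bound.

(c) The constraint functions are convex and bounded in $s$, so they are locally Lipschitz uniformly in $s$. Strict feasibility therefore implies that almost every $K(s)$ has nonempty interior in the affine hull of $K_1$. Such a $K(s)$ is the closure of its intersection with a fixed countable dense subset of $K_1$. As $K(s)$ is not a.s. constant, this subset contains a point $\hat x$ for which $A=\{s:\hat x\in K(s)\}$ has $0<\sigma(A)<1$.

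The point $\hat x$ lies outside the compact convex set $K_1\cap K_2$. By separation and scaling, choose a linear objective whose value at $\hat x$ is $P^*-2$. Let $\sigma'$ be equivalent to $\sigma$, with $\sigma'(A)=1-p$. For the run under $\sigma'$, test (1.4) with $\hat x$ on $A$ and with an optimal decision elsewhere. Since $w_k$ has mean zero and $|w_k|\le rk\delta$, we obtain

$$G(w_k)\ge2(1-p)-rk\delta^2p.$$

This is at least 1 when $p$ is small. ∎

## 6. Conclusion

Strict feasibility and relatively complete recourse yield summable multipliers, and Theorem 1 shows that no further integrability follows, even for bounded linear data. The same theorem places the threshold for guaranteed convergence of progressive hedging at a finite second moment. Below that threshold the decisions can oscillate along a whole segment of solutions. Even when the solution is unique, the prices can acquire a singular part in the limit (Theorem 2).

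For feasible programs with compact decision sets, the values converge regardless, and all first-stage cluster points are optimal (Theorem 3). Under strict feasibility, the convergence of the lower bounds is uniform over equivalent distributions, for every objective with bounded costs, exactly when the scenario feasible sets agree almost surely (Theorem 4). The worst-case exponent is then $1/2$.

Two questions remain open here. The examples concern a constant penalty $r$, and we have not treated penalties that vary with the iteration or the scenario. Also, the multiplier in Theorem 2 belongs to $\mathscr L^p$ only for $p<5/4$. We do not know whether singular limits can occur when it belongs to $\mathscr L^p$ for every $p<2$.
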